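# A Short Proof of the Loss Bound for Kernel Regression with Changing Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** KAARCh is an online regression algorithm of Busuttil and Kalnishkan that competes with predictors changing over time. Their main theorem states that, for any kernel and any outcomes in $[-Y,Y]$, its cumulative square loss exceeds the regularised loss of any such predictor by at most $Y^2$ times a log-determinant. We give a short, self-contained proof of this theorem with the same constants. The weights that KAARCh puts on past outcomes turn out to be, up to sign, Gram–Schmidt coefficients. The bound then follows from Bessel's inequality and Cramer's rule.

## 1 Introduction

Suppose that outcomes $y_t$ must be predicted online from signals $x_t$, and that the rule linking the two drifts. Busuttil and Kalnishkan [1, 2] designed KAARCh for this problem by applying the Aggregating Algorithm (see [3]) to a pool of changing linear predictors and then passing to kernels. Its guarantee is Theorem 1 of [1], whose details are deferred to [2].

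The shortest route to this guarantee that we know of reduces the problem to a static one. It then analyses a linear forecaster in feature space and translates the predictions and the determinant back into kernel matrices. We recall this route, and an alternative through Ridge Regression, in Sect. 2.

In Sect. 3 we prove the theorem directly from the prediction formula. We represent a changing predictor by one vector, whose squared length is its regularised loss. Its scalar products with a certain orthogonal system are $p_ty_t-\gamma_t$, where $\gamma_t$ is KAARCh's prediction and $p_t\in(0,1]$ is a ratio of consecutive determinants. One application of Bessel's inequality therefore handles all the trials together. We also deduce the sublinear bound of [1] for bounded kernels, slowly changing predictors and a known horizon. Sect. 4 compares the proof with earlier ones and credits the ideas that it borrows.

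## 2 Background

On trial $t=1,2,\ldots$ a learner $S$ sees a signal $x_t\in X$, predicts $\gamma_t\in\mathbb R$, and is then told the outcome $y_t\in\mathbb R$. Its cumulative loss is
$$L_T(S)=\sum_{t=1}^T(y_t-\gamma_t)^2 .$$
A prime denotes transposition, $\mathbf I$ is an identity matrix, and $\mathbf e_t$ is the $t$-th standard basis vector, with sizes determined by the context.

### 2.1 Kernels and Changing Predictors

Let $k$ be a kernel on $X$ with reproducing kernel Hilbert space (RKHS) $\mathcal F$, and put $\phi(x)=k(x,\cdot)$. Then
$$\langle\phi(x),\phi(z)\rangle_{\mathcal F}=k(x,z),\qquad \langle f,\phi(x)\rangle_{\mathcal F}=f(x)\quad (f\in\mathcal F).$$
A changing predictor is a sequence $D=(D_1,\ldots,D_T)\in\mathcal F^T$. Here $D_1$ is the initial decision rule and the later $D_t$ are its increments, so that
$$L_T(D)=\sum_{t=1}^T\Bigl(y_t-\sum_{s=1}^tD_s(x_t)\Bigr)^2 .$$

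The next two subsections are for comparison only. Our proof uses no result from them.

### 2.2 The Aggregating Algorithm for Regression (AAR)

AAR, or the Vovk–Azoury–Warmuth forecaster [3, 4], competes with static linear predictors. Vovk's analysis evaluates Gaussian integrals. Forster [5] gave an algebraic analysis, and Orabona, Crammer and Cesa-Bianchi [6] derived the bound from a general lemma on mirror descent. These two analyses follow a quadratic function from trial to trial as the matrix $a\mathbf I+\sum_{i\le t}x_ix_i'$ receives rank-one updates.

The kernel version, KAAR, is due to Gammerman, Kalnishkan and Vovk [7]. They transfer the linear bound by means of the identities
$$\mathbf M'(a\mathbf I+\mathbf M\mathbf M')^{-1}=(a\mathbf I+\mathbf M'\mathbf M)^{-1}\mathbf M',\qquad \det(\mathbf I+\mathbf M\mathbf M')=\det(\mathbf I+\mathbf M'\mathbf M),\tag{1}$$
and finite-dimensional approximation. Jézéquel, Gaillard and Rudi [8] carry out the analysis with operators on the RKHS instead.

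A sequence of increments can be regarded as one static predictor in a larger space, so a bound for KAAR yields one for KAARCh. Jacobsen, Rudi, Orabona and Cesa-Bianchi [9] develop reductions of this kind in general. Further bounds for drifting linear predictors appear in [10, 11].

### 2.3 Ridge Regression (RR)

Let $\rho_t$ be the online predictions of kernel RR with ridge $1$, and let $d_t$ be its predictive variances. Zhdanov and Kalnishkan [12] proved that
$$\sum_{t=1}^T\frac{(y_t-\rho_t)^2}{1+d_t}=\min_{f\in\mathcal F}\Bigl(\sum_{t=1}^T(y_t-f(x_t))^2+\|f\|^2\Bigr).\tag{2}$$
They give one proof by Gaussian process likelihoods and another by Bayesian merging of experts. Inverting a partitioned matrix shows that KAAR predicts $\rho_t/(1+d_t)$ [7, Sect. 3.3]. These two facts, with the expression of $\prod_t(1+d_t)$ as a determinant [12], provide a second route to the bound.

## 3 Methods

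### 3.1 KAARCh

Fix positive numbers $a_1,\ldots,a_T$. For $t\le T$ let
$$\bar{\mathbf K}_t=\Biggl(\Bigl(\sum_{s=1}^{\min(i,j)}\frac1{a_s}\Bigr)k(x_i,x_j)\Biggr)_{i,j=1}^t,\qquad \widetilde{\mathbf y}_t=(y_1,\ldots,y_{t-1},0)' ,$$
and let $\bar{\mathbf k}_t$ be the last column of $\bar{\mathbf K}_t$. KAARCh is defined in [1] by the predictions
$$\gamma_t=\widetilde{\mathbf y}_t'\,(\bar{\mathbf K}_t+\mathbf I)^{-1}\,\bar{\mathbf k}_t .\tag{3}$$

**Theorem 1 (Busuttil and Kalnishkan).** *Let $k$ be any kernel on $X$, with RKHS $\mathcal F$. For every $T\ge1$, all $a_1,\ldots,a_T>0$, and all examples $(x_1,y_1),\ldots,(x_T,y_T)\in X\times[-Y,Y]$,*
$$L_T(\mathrm{KAARCh})\le\inf_{D\in\mathcal F^T}\Bigl(L_T(D)+\sum_{t=1}^Ta_t\|D_t\|^2\Bigr)+Y^2\ln\det(\bar{\mathbf K}_T+\mathbf I).$$

*Proof.* Fix $D$, let $r_t=y_t-\sum_{s\le t}D_s(x_t)$ be its residuals, and write $\mathbf A_t=\bar{\mathbf K}_t+\mathbf I$. Give $\mathbb R^T\times\mathcal F^T$ the scalar product
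$$\langle(\mathbf b;f_1,\ldots,f_T),(\mathbf c;g_1,\ldots,g_T)\rangle=\mathbf b'\mathbf c+\sum_{s=1}^Ta_s\langle f_s,g_s\rangle_{\mathcal F},$$
and consider the vectors
$$w=(\mathbf r;D_1,\ldots,D_T),\qquad v_t=\Bigl(\mathbf e_t;\frac{\phi(x_t)}{a_1},\ldots,\frac{\phi(x_t)}{a_t},0,\ldots,0\Bigr).$$
From the definitions,
$$\|w\|^2=L_T(D)+\sum_{t=1}^Ta_t\|D_t\|^2,\qquad\langle w,v_t\rangle=y_t,\qquad \bigl(\langle v_i,v_j\rangle\bigr)_{i,j=1}^t=\mathbf A_t .\tag{4}$$
The $\mathcal F^T$-components of $v_1,\ldots,v_t$ have Gram matrix $\bar{\mathbf K}_t$, which is therefore positive semidefinite. So the eigenvalues of $\mathbf A_t^{-1}$ lie in $(0,1]$, and so do its diagonal entries.

Let $\mathbf q_t=(q_{t1},\ldots,q_{tt})'$ be the last column of $\mathbf A_t^{-1}$, and put
$$p_t=q_{tt}\in(0,1],\qquad u_t=\sum_{i=1}^tq_{ti}v_i .$$
The equation $\mathbf A_t\mathbf q_t=\mathbf e_t$ says that $\langle u_t,v_j\rangle=0$ for $j<t$ and $\langle u_t,v_t\rangle=1$. Hence $u_1,\ldots,u_T$ are orthogonal and $\|u_t\|^2=p_t$.

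Since $\bar{\mathbf k}_t=(\mathbf A_t-\mathbf I)\mathbf e_t$, formula (3) reads $\gamma_t=\widetilde{\mathbf y}_t'(\mathbf e_t-\mathbf q_t)=-\sum_{i<t}q_{ti}y_i$. By (4), therefore,
$$\langle w,u_t\rangle=\sum_{i=1}^tq_{ti}y_i=p_ty_t-\gamma_t .$$
Bessel's inequality, followed by $\gamma_t^2/p_t\ge\gamma_t^2$, gives
$$\|w\|^2\ \ge\ \sum_{t=1}^T\frac{(p_ty_t-\gamma_t)^2}{p_t}\ \ge\ \sum_{t=1}^T\bigl(p_ty_t^2-2y_t\gamma_t+\gamma_t^2\bigr)\ =\ L_T(\mathrm{KAARCh})-\sum_{t=1}^T(1-p_t)y_t^2 .\tag{5}$$

Finally, Cramer's rule gives $p_t=\det\mathbf A_{t-1}/\det\mathbf A_t$, where $\det\mathbf A_0=1$. As $0\le1-p_t\le-\ln p_t$,
$$\sum_{t=1}^T(1-p_t)y_t^2\le-Y^2\sum_{t=1}^T\ln p_t=Y^2\ln\det\mathbf A_T .$$
Combine this with (4) and (5), and take the infimum over $D$. $\qquad\square$

### 3.2 Slowly Changing Predictors

For completeness we deduce Corollary 1 of [1]. It needs a bound on the kernel that is not written in its statement there. Theorem 1 needs no such bound.

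**Corollary 1.** *In the setting of Theorem 1, suppose that $k(x,x)\le c^2$ for all $x\in X$ and that $T$ is known beforehand. Let $d,\varepsilon>0$, and run KAARCh with $a_1=\sqrt T$ and $a_2=\cdots=a_T=T^{1+\varepsilon}$. If $\|D_1\|\le d$ and $\|D_t\|\le d/T^{0.5+\varepsilon}$ for $2\le t\le T$, then*
$$L_T(\mathrm{KAARCh})\le L_T(D)+(d^2+c^2Y^2)\bigl(\sqrt T+T^{1-\varepsilon}\bigr)=L_T(D)+O\bigl(T^{\max(0.5,\,1-\varepsilon)}\bigr).$$

*Proof.* We have $\sum_ta_t\|D_t\|^2\le d^2(\sqrt T+T^{1-\varepsilon})$. Applying $\ln(1+\lambda)\le\lambda$ to the eigenvalues of $\bar{\mathbf K}_T$ gives
$$\ln\det(\bar{\mathbf K}_T+\mathbf I)\le\operatorname{tr}\bar{\mathbf K}_T\le c^2\sum_{t=1}^T\Bigl(\frac1{\sqrt T}+\frac{t-1}{T^{1+\varepsilon}}\Bigr)\le c^2\bigl(\sqrt T+T^{1-\varepsilon}\bigr).$$
Substitute both estimates into Theorem 1. $\qquad\square$

The bound on the kernel cannot simply be dropped. Take the linear kernel on $\ell_2$, with $x_t=2^t\mathbf e_t$ and $y_t=1$. The static rule $D_1=\langle\sum_{s\ge1}2^{-s}\mathbf e_s,\cdot\rangle$ has norm less than $1$ and suffers no loss. But $\bar{\mathbf K}_t$ is diagonal for every choice of the $a_s$, so KAARCh always predicts $0$ and suffers loss $T$.

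## 4 Discussion

The proof of Theorem 1 is simpler than the earlier ones in that one observation replaces several separate calculations. The column $\mathbf q_t$ at once orthogonalises $v_t$ against its predecessors, contains the weights of the prediction, and ends in the determinant ratio $p_t$.

Compared with the route of Sect. 2.2, we need no primal form of the algorithm, no potential function or rank-one update, and neither identity in (1). The dimension of $\mathcal F$ is irrelevant, because only matrices of order at most $T$ are inverted. Compared with the route of Sect. 2.3, we need no Gaussian likelihood, no auxiliary RR predictions, and no partitioned inverse. Neither route is followed without first identifying a minimiser or invoking a general regret lemma, whereas Bessel's inequality applies to each $D$ as it stands.

Several ingredients are borrowed. Treating the increments as one vector comes from the expert pool of [1, 2]; see also [9]. Giving each example a coordinate of its own to absorb the residual is a familiar device, used for the perceptron by Freund and Schapire [13]. Successive orthogonalisation of observations is the innovations method of linear estimation [14]. The estimate of $\sum_t(1-p_t)$ by a log-determinant is the usual last step in analyses of AAR.

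The closest earlier result is identity (2). For RR with the kernel matrix $\bar{\mathbf K}_T$ one has $p_t=1/(1+d_t)$ and $\gamma_t=p_t\rho_t$, so the first sum in (5) is the left-hand side of (2). The comparison of that sum with the square loss also has a counterpart in the one-step calculations for AAR in [4, 5]. What we contribute is the direct derivation: reading the orthogonal system off the prediction formula (3), and obtaining the whole bound from it by Bessel's inequality.
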